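# When Variance-Based and Moment-Independent Rankings Agree in All Single-Index Models: Characterisation and Counterexamples

Claude

*Autonomous unpublished manuscript*

## Abstract

Total-order Sobol' indices and moment-independent measures need not rank the inputs of a model alike. Lo Piano et al. (2026) proved that total-order indices and all $f$-sensitivity indices do so, up to ties, when the output is an arbitrary function of a weighted sum of independent normal inputs. We determine how far this extends to independent, identically distributed inputs with a density and positive weights. Agreement in every such model holds if and only if the input law is self-decomposable. If one tail is lighter than every exponential, agreement of Borgonovo's $\delta$ alone forces self-decomposability. An explicit law shows that exponential tails are not enough for this conclusion. If $\mathbb E\exp(|Z|^\alpha)<\infty$ for some $\alpha>1$, as for all bounded inputs, then either the law is normal or every pair of rankings occurs. Finally, even with normal inputs, the large-sample limit of the adjusted ersatz discrepancy can rank the inputs in exactly the reverse order of their total-order indices.

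**Keywords:** global sensitivity analysis, ranking, moment-independent importance measure, self-decomposability, ersatz discrepancy

## 1. Introduction

Global sensitivity analysis is often asked to order the inputs of a model by importance. The analyst must choose an index for this purpose, and would like to know when the choice makes no difference.

Two families of indices are in common use. The total-order index $T_i$ is the share of the output variance that involves input $i$ (Homma and Saltelli, 1996). Moment-independent indices measure how far input and output are from independence. They include the $\delta$ of Borgonovo (2007) and, more generally, the $f$-sensitivity indices of Rahman (2016). Cousin et al. (2019) gave conditions under which Sobol' indices respect stochastic orderings of the inputs. Papaioannou and Straub (2021) observed that, for a linear limit-state function of normal inputs, the Sobol' indices of the failure indicator follow the sizes of the coefficients. Butucea et al. (2026) studied the partial order in which one input dominates another for all $f$ at once, and found that it can oppose the ranking suggested by variance.

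Lo Piano et al. (2026) connected the two families in their study of the ersatz discrepancy, a count of empty cells in the rank plot of an input against the output. Their Theorem 3 concerns single-index models $Y=g(\sum_j a_jZ_j)$ with independent standard normal $Z_j$. For every measurable link $g$ with $0<\mathrm{Var}(Y)<\infty$, the rankings by $T_i$ and by any $f$-sensitivity index coincide up to ties. The theorem covers $\delta$ and the limit of their statistic before isolated empty cells are filled.

This leaves two questions open. The first is whether normality is needed, since bounded and skewed inputs are common in applications. The second is whether the guarantee reaches the statistic those authors recommend, the adjusted ersatz, whose limit is not an $f$-sensitivity index.

We answer both for independent inputs with a common density and, unless stated otherwise, positive weights. There are four contributions.

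i) We show that all $f$-sensitivity indices agree with $T_i$ in every single-index model exactly when the input law is self-decomposable. With weights of both signs, the law must also be symmetric (§3.2).

ii) We show that agreement of $\delta$ alone forces self-decomposability when one tail is lighter than every exponential, and that this fails for a law with exponential tails (§3.3).

iii) For every non-normal law with $\mathbb E\exp(|Z|^\alpha)<\infty$ for some $\alpha>1$, we construct models with any prescribed rankings by $T_i$ and by $\delta_i$ (§3.4).

iv) We construct models, with normal inputs among others, in which the limit of the adjusted ersatz reverses the whole ranking (§3.5).

The sufficiency of self-decomposability rests on the classical principle that added independent noise loses information (Blackwell, 1953), and we claim no novelty for it. The new results are the converses and the counterexamples. Their closest precedent is the theorem of Boll (1955; see Lehmann, 1988), by which one location experiment dominates another in all decision problems only if its noise is a convolution factor of the other's. Here much less is assumed, namely inequalities between indices under one fixed input law.

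Section 2 defines the indices and gives the two tools behind the constructions. Section 3 states the results and Section 4 discusses them. All proofs are in Supplementary Material A, at the end of the paper.

## 2. Methods

### 2.1. Notation and single-index models

Throughout, $\mu$ is a probability law on $\mathbb R$ with a density, and $Z,Z_1,\dots,Z_k$ are independent with law $\mu$, where $k\ge2$. A *single-index model* is

$$Y=g(L),\qquad L=\sum_{j=1}^k a_jZ_j,\qquad 0<\mathrm{Var}(Y)<\infty,$$

with a measurable link $g$. The weights are non-zero, and positive unless stated otherwise. The indices below do not change when an input is mapped to the probability scale, so $\mu$ is the law of the inputs on the scale on which they are summed. We write $\varphi(t)=\mathbb Ee^{\mathrm itZ}$ and $M(\theta)=\mathbb Ee^{\theta Z}$, and $Z_{-i}$ for all inputs except $Z_i$.

### 2.2. The indices compared

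The total-order index is

$$T_i=1-\frac{V_{-i}(g)}{\mathrm{Var}(Y)},\qquad V_{-i}(g)=\mathrm{Var}\,\mathbb E[g(L)\mid Z_{-i}].$$

Because $(Z_i,L)$ has a density, the law of $Y$ given $Z_i=z$ has, for almost every $z$, a density $c_i(z,\cdot)$ with respect to the law $P_Y$ of $Y$. On the probability scale this is the density of the copula $C_i$ of $(Z_i,Y)$, with ties broken at random. An integrand $h$ defines the index

$$I_i^h=\iint h\big(c_i(z,y)\big)\,\mu(\mathrm dz)\,P_Y(\mathrm dy).$$

Convex integrands give the $f$-sensitivity indices, up to an additive constant. Three integrands are of special interest:

- $(1-t)_+$ gives $\delta_i$;
- $e^{-\lambda t}$ gives $\Phi_\lambda(C_i)$;
- $h_\lambda(t)=e^{-\lambda t}\Pr[\mathrm{Bin}(8,1-e^{-\lambda t})\le3]$ gives $\Psi_\lambda(C_i)$.

Under simple random sampling and a regularity condition, $\Phi_\lambda$ and $\Psi_\lambda$ are the limits of the unfilled and the adjusted ersatz with $\lambda$ points per cell (Lo Piano et al., 2026, Theorem 1). The default resolution is $\lambda=1$. All our statements concern these limits.

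An index $I$ *agrees with $T$ under $\mu$* if $T_i>T_j$ implies $I_i\ge I_j$ in every single-index model with input law $\mu$.

### 2.3. Classes of input laws

The law $\mu$ is *self-decomposable* if, for every $\rho\in(0,1)$, there is a variable $\xi$ independent of $Z$ such that $\rho Z+\xi$ has law $\mu$. By Lévy's criterion (Sato, 1999, Corollary 15.11), these are the infinitely divisible laws whose Lévy measure has the form $\ell(y)\,\mathrm dy/|y|$, with $\ell$ non-decreasing on $(-\infty,0)$ and non-increasing on $(0,\infty)$.

We say that $\mu$ has a *light tail* if $M(\theta)<\infty$ for all $\theta>0$, or for all $\theta<0$. The normal law qualifies, as does every law of a non-negative quantity.

### 2.4. How the counterexamples are built

It is easier to work first with a randomised binary output. Let $H>-1$ be bounded and measurable with $\mathbb EH(L)=0$, and let $q\in(0,1)$ satisfy $q(1+H)<1$. Given the inputs, let the output equal one with probability $q(1+H(L))$ and zero otherwise. With $v_i=\mathbb E[H(L)\mid Z_i]$, its indices are

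$$J_i^h(q,H)=q\,\mathbb E\,h(1+v_i)+(1-q)\,\mathbb E\,h\Big(1-\frac{q\,v_i}{1-q}\Big).\tag{1}$$

For the integrand of $\delta$ this equals $q\,\mathbb E|v_i|$.

**Proposition 1 (realisation).** *Suppose that $k=2$ and $|a_1|>|a_2|$, with weights of any sign, or that $\mu$ has a light tail and $a_1>\dots>a_k>0$. For $q$ and $H$ as above and any $\lambda,\eta>0$, there is a bounded $C^\infty$ link such that $T_1>\dots>T_k$ and $|I_i^h-J_i^h(q,H)|<\eta$ for every $i$ and each of the three integrands of §2.2.*

The link oscillates to imitate the randomisation, and rare extreme outputs set the order of the $T_i$. The second tool converts a failure of self-decomposability into a function that separates two inputs. Trigonometric polynomials may have arbitrary real frequencies.

**Proposition 2 (a negative conditional mean).** *If $\mu$ is not self-decomposable, there are $\rho\in(0,1)$ and a real trigonometric polynomial $G$ such that*

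$$u_1(z)=\mathbb E\,G(z+\rho Z)\quad\text{and}\quad u_2(z)=\mathbb E\,G(Z+\rho z)$$

*satisfy $u_1\ge0$ on $\mathbb R$ and $\mu(u_2<0)>0$. If $\mu$ is not symmetric about any point, the same holds for some $\rho$ with $0<|\rho|<1$.*

## 3. Results

### 3.1. A two-input example

Agreement fails in a model that can be worked out by hand. Let $Z_1,Z_2$ be uniform on $[0,1]$ and $L=3Z_1+2Z_2$. Let $g$ take the values $-1,0,1,0,1$ on the five successive unit intervals of $[0,5]$.

| | $Y=-1$ | $Y=0$ | $Y=1$ |
|---|---|---|---|
| given $3Z_1=x$ | $\frac12(1-x)_+$ | $\frac12$ | $\frac12-\frac12(1-x)_+$ |
| given $2Z_2=x$ | $\frac13(1-x)_+$ | $\frac23-\frac13\lvert x-1\rvert$ | $\frac13+\frac13(x-1)_+$ |
| unconditional | $\frac1{12}$ | $\frac12$ | $\frac5{12}$ |

*Table 1: Output probabilities in the two-input example.*

By Table 1, $\mathrm{Var}(Y)=7/18$, and the conditional means given $Z_1$ and $Z_2$ have variances $1/12$ and $1/27$. Hence

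$$T_1=\tfrac{19}{21}\approx0.905\;>\;T_2=\tfrac{11}{14}\approx0.786.$$

Summing $\mathbb E(\Pr[Y=y\mid Z_i]-\Pr[Y=y])_+$ over the three values of $y$ gives

$$\delta_1=\tfrac{25}{432}+0+\tfrac{25}{432}\approx0.116\;<\;\delta_2=\tfrac3{64}+\tfrac1{24}+\tfrac3{64}\approx0.135.$$

### 3.2. When all the rankings agree

**Theorem 1 (characterisation).** *For a law $\mu$ with a density, the following are equivalent:*

*(a) $\mu$ is self-decomposable;*

*(b) every $f$-sensitivity index agrees with $T$ under $\mu$;*

*(c) $\Phi_\lambda$ agrees with $T$ under $\mu$ for an unbounded set of values of $\lambda$.*

*If (a) fails, then for every sufficiently large $\lambda$ some two-input model with a bounded $C^\infty$ link has $T_1>T_2$ and $\Phi_\lambda(C_1)<\Phi_\lambda(C_2)$. When weights of both signs are allowed, the theorem holds with (a) replaced by "$\mu$ is self-decomposable and symmetric about some point".*

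The theorem gives the exact range of the normal-input result. It also shows that the limits of the unfilled ersatz, taken across resolutions, suffice to test agreement for all $f$-sensitivity indices.

### 3.3. Borgonovo's $\delta$ alone

An analyst usually computes a single index, and agreement for one index is a weaker requirement. For $\delta$, whether it is strictly weaker depends on the tails.

**Theorem 2 (one index).**

*(a) Let $\mu$ have a density and a light tail. Then $\delta$ agrees with $T$ under $\mu$ if and only if $\mu$ is self-decomposable. When it is not, a two-input model with a bounded $C^\infty$ link has $T_1>T_2$ and $\delta_1<\delta_2$.*

*(b) There is a symmetric law with a density, with $M(\theta)<\infty$ for $|\theta|<1$, which is not self-decomposable and under which $\delta$ agrees with $T$.*

The law in (b) is an explicit perturbation of the Laplace law. Rescaling makes its $M$ finite on any prescribed bounded interval, so the half-line in the definition of a light tail cannot be replaced by a bounded interval.

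Extreme outputs are convenient in Proposition 1, but they are not the source of the disagreement. With more inputs, the output can be a failure indicator.

**Proposition 3 (binary outputs).** *Let $\mu$ have a density and not be self-decomposable. For every sufficiently large $\lambda$, some model with positive weights and a $\{0,1\}$-valued link has $T_1>T_2$ and $\Phi_\lambda(C_1)<\Phi_\lambda(C_2)$. If $\mu$ has a light tail, some such model has $T_1>T_2$ and $\delta_1<\delta_2$.*

### 3.4. Bounded and thin-tailed inputs

**Theorem 3 (arbitrary rankings).** *Let $\mu$ be a non-normal law with a density and with $\mathbb E\exp(|Z|^\alpha)<\infty$ for some $\alpha>1$. For every $k\ge2$, almost every choice of weights $a_1>\dots>a_k>0$ and every permutation $\sigma$, there is a bounded $C^\infty$ link such that*

$$T_1>\dots>T_k\qquad\text{and}\qquad I_{\sigma(1)}>\dots>I_{\sigma(k)}$$

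*simultaneously for $I=\delta$, $\Phi_1$ and $\Psi_1$.*

Among these laws there is no intermediate case. The rankings by $T_i$ and $\delta_i$ always agree for the normal law, and for every other law neither ranking constrains the other. The condition $\alpha>1$ cannot be relaxed to $\alpha=1$, as a rescaled Laplace law shows. Table 2 classifies common laws; the self-decomposability of those in its first two rows is classical (Steutel and van Harn, 2004).

| Input law | Rankings in single-index models |
|---|---|
| Normal, Laplace, logistic, Student | All $f$-indices agree with $T$, for weights of any sign |
| Exponential, gamma, log-normal, Pareto, Gumbel | All $f$-indices agree with $T$ for positive weights, but not all do for mixed signs |
| Law of Theorem 2(b) | $\delta$ agrees with $T$; $\Phi_\lambda$ does not for large $\lambda$ |
| Uniform, beta, triangular, truncated normal, Weibull with shape above one | Every pair of rankings by $T_i$ and $\delta_i$ occurs |

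*Table 2: Consequences of Theorems 1–3.*

### 3.5. The adjusted ersatz

For the statistic with the fill, even normal inputs give no guarantee.

**Theorem 4 (complete reversal).** *Let $\mu$ have a density and a light tail, and let $\lambda>\ln(5/4)$. For every $k\ge2$ and all weights $a_1>\dots>a_k>0$, there is a bounded $C^\infty$ link such that*

$$T_1>\dots>T_k\qquad\text{and}\qquad\Psi_\lambda(C_1)<\dots<\Psi_\lambda(C_k).$$

This includes normal inputs at the default resolution. Lo Piano et al. (2026) noted that $h_\lambda$ is not convex and that, for general copulas, inputs with close values of $\delta$ can be ranked either way. Their discussion nevertheless expects the adjusted ersatz to follow $T_i$ in single-index models. Theorem 4 shows that this does not hold for all links. It is compatible with their formal results, which exclude a reversal of the order of $\delta$ only between inputs whose values differ by more than $0.19$.

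## 4. Discussion and conclusions

The agreement found by Lo Piano et al. (2026) comes from one property of the normal law: a term with a large weight is distributed as a term with a smaller weight plus independent noise. Theorem 1 shows that, for identically distributed inputs with a density, nothing else secures agreement for all links and all $f$-sensitivity indices.

This has three implications for practice. First, with positive weights, agreement can be relied on for several skewed and heavy-tailed laws, including the gamma and the log-normal. Second, it is fragile: truncating a normal input, however far out, makes every pair of rankings possible. Third, the fill has a cost. It lowers the value of the ersatz under independence, but it forfeits a ranking guarantee that the unfilled statistic has.

Our results rule out general guarantees and do not measure how often disagreement arises in applications. The links we construct oscillate rapidly, and outside §3.1 we give no lower bound on the gaps between indices.

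Three questions are not settled here. One is the exact class of laws for $\delta$ when neither tail is light. Another is the exact class for a single smooth index such as $\Phi_1$, outside the range of Theorem 3. The last is how large a reversal can be when the law is close to a self-decomposable one.

## Supplementary Material A: proofs

When $\mu$ has a light tail we assume that $M(\theta)<\infty$ for $\theta>0$, replacing $Z$ by $-Z$ and reflecting the link if necessary. For positive weights and $\theta,a>0$, put

$$e_\theta(z)=\frac{e^{\theta z}}{M(\theta)},\qquad \mathcal E_\theta(x)=\frac{e^{\theta x}}{\mathbb Ee^{\theta L}},\qquad R(a)=\frac{M(2a)}{M(a)^2}.$$

Then $\mathbb E[\mathcal E_\theta(L)\mid Z_i]=e_{a_i\theta}(Z_i)$ and $\mathrm{Var}\,e_a(Z)=R(a)-1$. The function $R$ is strictly increasing because $\log M$ is strictly convex.

Since $\mu$ has no atoms, for $\mu$-almost every $z$ there is $z'>z$ with $\mu[z',\infty)>0$. The bound $M(\theta)\ge e^{\theta z'}\mu[z',\infty)$ then gives

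$$e_\theta(Z)\to0\quad\text{almost surely as }\theta\to\infty.\tag{A.1}$$

### A.1. Proof of Proposition 1

*Step 1: continuity.* For each of the three integrands, $h(t)$, $h'(t)$ and $th'(t)$ are bounded. The map $(p,r)\mapsto rh(p/r)$, extended by zero at $r=0$, is therefore Lipschitz. Taking $p$ and $r$ to be the conditional and unconditional densities of the output shows that $I_i^h$ is Lipschitz in the law of $(Z_i,Y)$ for the total-variation distance. For uniformly bounded outputs, $\mathrm{Var}\,\mathbb E[Y\mid Z_{-i}]$ is likewise continuous in the law of $(Z_{-i},Y)$.

*Step 2: there is a bounded $K$ with $V_{-1}(K)<\dots<V_{-k}(K)$.* For any weights,

$$V_{-i}(\cos(t\,\cdot))+V_{-i}(\sin(t\,\cdot))=|\varphi(a_it)|^2-|\mathbb Ee^{\mathrm itL}|^2.\tag{A.2}$$

In the two-input case, scale the weights to $(1,\rho)$ with $0<|\rho|<1$. Take any $s>0$ with $\varphi(s)\ne0$. By the Riemann–Lebesgue lemma, the sequence $|\varphi(s/|\rho|^m)|$, $m\ge0$, tends to zero, so it decreases strictly at some step. Thus

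$$|\varphi(t)|<|\varphi(\rho t)|\quad\text{for some }t\ge s/|\rho|,\tag{A.3}$$

and by (A.2) the cosine or the sine serves as $K$.

In the light-tailed case, $V_{-i}(\mathcal E_1)=\prod_{j\ne i}R(a_j)-1$ increases strictly with $i$. Truncations of $\mathcal E_1(L)$ converge in mean square, so a high enough truncation serves as $K$. In both cases an affine change makes $0<K<1$.

*Step 3: a randomised output.* Write $G_0=q(1+H)$ and, for $0\le\varepsilon<1$,

$$\pi_1=(1-\varepsilon K)(1-G_0),\qquad\pi_2=(1-\varepsilon K)G_0,\qquad\pi_3=\varepsilon K.$$

Given the inputs, let $\tilde Y$ be uniform on $(l-1,l)$ with probability $\pi_l(L)$, for $l=1,2,3$. At $\varepsilon=0$ its indices are given by (1). By Step 1, fix $\varepsilon>0$ so small that they move by less than $\eta/2$.

Let $\psi(y)=(y-2)_++\varepsilon'y$ with $\varepsilon'>0$. This map is strictly increasing, so it leaves every $I_i^h$ unchanged. Moreover,

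$$\mathbb E[\psi(\tilde Y)\mid Z_{-i}]=\tfrac{\varepsilon}{2}\,\mathbb E[K(L)\mid Z_{-i}]+O(\varepsilon')$$

uniformly. For small $\varepsilon'$ the variances of these variables increase strictly with $i$.

*Step 4: removing the randomisation.* The device is in the spirit of Dvoretzky et al. (1951). On each cell $Q=[m/n,(m+1)/n]$, $m\in\mathbb Z$, let $g_n$ rise from $0$ to $3$ and return to $0$. Let each of its two crossings of $(l-1,l)$ be linear and occupy a length $\frac12\int_Q\pi_l$. Then $g_n$ is continuous and piecewise linear.

Given $Z_{-i}$, the sum $L$ has a density $w$. Its cell averages $w_n$ satisfy $\int|w_n-w|\to0$. The image of the density $w_n$ under $g_n$ is constant on $(l-1,l)$, with value $\int w_n\pi_l$, and this tends to $\int w\pi_l$. The conditional law of $g_n(L)$ therefore converges in total variation to that of $\tilde Y$. By dominated convergence, $(Z_{-i},g_n(L))\to(Z_{-i},\tilde Y)$ in total variation for every $i$.

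Each input belongs to some $Z_{-i}$. By Step 1, the link $\psi\circ g_n$ has the required strict inequalities for large $n$. Its corners form a discrete set, so it can be made $C^\infty$, within the same bounds, by a change on a set of arbitrarily small probability. Step 1 shows that the inequalities persist. ∎

### A.2. Proof of Proposition 2

Fix $\rho$ with $0<|\rho|<1$, and suppose that no such $G$ exists for it. Let $G$ be a real trigonometric polynomial with $u_1\ge0$ on $\mathbb R$. Every translate of $G$ has the same property, so for every translate the continuous function $u_2$ is non-negative on the support of $\mu$. Taking $G(\cdot-\rho z_0)$, with $z_0$ in the support, gives $\mathbb EG(Z)\ge0$.

Let $\tau\in(0,\infty]$ be the first positive zero of $\varphi$, and put $\chi_\rho(t)=\varphi(t)/\varphi(\rho t)$ for $|t|<\tau/|\rho|$. Take finitely many real $t_l$ with $|t_l-t_m|<\tau/|\rho|$, and complex $b_l$. The polynomial

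$$G(x)=\sum_{l,m}b_l\bar b_m\,\frac{e^{\mathrm i(t_l-t_m)x}}{\varphi(\rho(t_l-t_m))}$$

is real and has $u_1(z)=|\sum_lb_le^{\mathrm it_lz}|^2\ge0$. Therefore

$$\sum_{l,m}b_l\bar b_m\,\chi_\rho(t_l-t_m)\ge0.\tag{A.4}$$

Suppose now that (A.4) holds for every $\rho\in(0,1)$. If $\tau<\infty$, choose the points $(0,\tau/2,\tau)$ and the coefficients $(1,-1,1)$. This gives $3-4\,\mathrm{Re}\,\chi_\rho(\tau/2)\ge0$, which is impossible because $\chi_\rho(\tau/2)\to1$ as $\rho\uparrow1$. So $\tau=\infty$. By Bochner's theorem each $\chi_\rho$ is a characteristic function, and $\mu$ is self-decomposable.

Suppose that (A.4) also holds for every $\rho\in(-1,0)$. Letting $\rho\downarrow-1$ shows that $\varphi/\bar\varphi$ is a characteristic function. It has modulus one, so it equals $e^{2\mathrm imt}$ for some real $m$. Then $\varphi(t)e^{-\mathrm imt}$ is real, and $\mu$ is symmetric about $m$. Both claims follow by contraposition. ∎

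### A.3. Proof of Theorem 1

*(a) implies (b).* Let $|a_1|\ge|a_2|$ and $\rho=a_2/a_1$. There is an independent $\xi$ such that $\rho Z+\xi$ has law $\mu$; for $\rho<0$ this uses the symmetry. Take $Z_2$, a further copy $Z'$, $\xi$ and $W=(Z_3,\dots,Z_k)$ independent, and put

$$Z_1=\rho Z'+\xi,\qquad Z^*=\rho Z_2+\xi.$$

Both $(Z_1,Z_2,W)$ and $(Z^*,Z',W)$ have independent components with law $\mu$. They produce the same output, because $a_1Z_1+a_2Z_2=a_1Z^*+a_2Z'$. Hence $(Z^*,W,Y)$ has the law of $(Z_1,W,Y)$.

Since $(Z',W)$ is independent of $(Z_2,Z^*)$,

$$\mathbb E[Y\mid Z_2,W]=\mathbb E\big[\mathbb E[Y\mid Z^*,W]\,\big|\,Z_2,W\big],\qquad c_2(Z_2,y)=\mathbb E[c_1(Z^*,y)\mid Z_2].$$

Jensen's inequality gives $T_1\ge T_2$, and $I_1^f\ge I_2^f$ for every convex $f$. The same applies to any pair of inputs. So $T_i>T_j$ forces $|a_i|>|a_j|$, which gives $I_i^f\ge I_j^f$.

*(b) implies (c)* because $e^{-\lambda t}$ is convex.

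*Failure of (a) gives the counterexamples, and hence failure of (c).* Take $\rho$ and $G$ from Proposition 2, with $L=Z_1+\rho Z_2$. Let $H$ be a positive multiple of $G-\mathbb EG(L)$ with $|H|\le\frac12$. Then

$$m_2<m_1\le0,\qquad\text{where }m_i=\operatorname{ess\,inf}v_i.\tag{A.5}$$

Choose $0<q<|m_2|$. As $q<\frac12$, we have $|qv_i/(1-q)|\le q$. In (1), every argument of $h$ for $i=1$ is therefore at least $t_1=1+\min(m_1,-q)$, and $t_1>1+m_2$.

Fix $t_2\in(1+m_2,t_1)$. For $h(t)=e^{-\lambda t}$,

$$J_1^h\le e^{-\lambda t_1},\qquad J_2^h\ge q\Pr[1+v_2\le t_2]\,e^{-\lambda t_2},$$

and the probability is positive. Thus $J_1^h<J_2^h$ for all large $\lambda$. Proposition 1 supplies the link. ∎

### A.4. Proof of Theorem 2(a)

Sufficiency follows from Theorem 1. If $\mu$ is not self-decomposable, take $\rho\in(0,1)$ and $G$ from Proposition 2, with $(a_1,a_2)=(1,\rho)$. The variables $u_i=u_i(Z_i)$ have a common mean $m\ge0$, and

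$$\mathbb E(u_1)_+=m<\mathbb E(u_2)_+.$$

Centring $G$ by a constant could destroy this inequality. We subtract its mean in the far tail instead, by setting $H=G-m\,\mathcal E_\theta$. Then $\mathbb EH(L)=0$ and $v_i=u_i-m\,e_{a_i\theta}(Z_i)$.

Since $0\le(v_i)_+\le(u_i)_+$, dominated convergence and (A.1) give $\mathbb E|v_i|=2\,\mathbb E(v_i)_+\to2\,\mathbb E(u_i)_+$ as $\theta\to\infty$. For large $\theta$, therefore,

$$\mathbb E|v_1|<\mathbb E|v_2|.\tag{A.6}$$

Truncating $H$ at a high level and recentring changes $H(L)$ arbitrarily little in mean absolute value, so it preserves (A.6). Rescale so that $|H|\le\frac12$, take $q=\frac12$ and apply Proposition 1. ∎

### A.5. Proof of Theorem 2(b)

For the law below, the noise $\xi$ of §2.3 exists as a signed measure. Its negative part is so small that a Doeblin-type lower bound absorbs it.

*The law.* Let $\mu_0$ be the Laplace law, with density $p_0(x)=\frac12e^{-|x|}$ and Lévy measure $e^{-|y|}\mathrm dy/|y|$. Put $\eta=10^{-4}$ and $b(y)=(\eta-\big||y|-1\big|)_+$. Let $\gamma$ be the compound Poisson law with Lévy measure $\Lambda=b(y)\,\mathrm dy/|y|$, and set

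$$\mu=\mu_0*\gamma.$$

This law is symmetric, has a density, and has $M(\theta)<\infty$ for $|\theta|<1$. Its function $\ell(y)=e^{-|y|}+b(y)$ increases strictly on $(1-\eta,1)$, so it is not self-decomposable.

For a signed measure $\nu$, let $\|\nu\|=\int e^{|y|}\,|\nu|(\mathrm dy)$, and let $\nu^\rho$ be its image under $y\mapsto\rho y$. The norm is submultiplicative under convolution, and $\mu_0*|\nu|\le\|\nu\|\,\mu_0$. Since $\|\Lambda\|<0.1$, we have $\gamma\{0\}\ge\frac12$ and $\|\gamma^\rho\|\le\|\gamma\|\le2$ for $0<\rho\le1$. In particular,

$$\tfrac12\mu_0\le\mu\le2\mu_0.$$

*The signed noise.* Let $\rho=e^{-s}$ with $0<s\le\frac12$, and let $\iota$ be the unit mass at zero. The measure

$$D=\Lambda-\Lambda^\rho=\big(b(y)-b(y/\rho)\big)\,\mathrm dy/|y|$$

has mass zero and is supported in $[-2,2]$. The function $x\mapsto b(e^x)$ has total variation $2\eta$, so $|D|(\mathbb R)\le4\eta s$ and $\|D\|\le30\eta s$. Hence $\beta=\sum_{n\ge0}D^{*n}/n!$ satisfies

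$$\gamma=\gamma^\rho*\beta,\qquad\|\beta-\iota\|\le r:=60\eta s.$$

Fourier transforms show that $\mu_0=\mu_0^\rho*\nu_0$, where $\nu_0=\rho^2\iota+(1-\rho^2)\mu_0$. Thus $\nu=\nu_0*\beta$ has mass one and satisfies $\mu=\mu^\rho*\nu$ and $\mu^\rho*|\nu|\le4(1+r)\mu$. The operator

$$P_\rho u(z)=\int u(\rho z+\xi)\,\nu(\mathrm d\xi)$$

is therefore well defined on $\mu$-integrable functions, and it preserves constants and means.

*Contraction.* Let $\Pi$, $\Pi_0$ and $N$ be the images of $\mu\otimes\nu$, $\mu\otimes\nu_0$ and $\mu\otimes(\nu_0*|\beta-\iota|)$ under $(z,\xi)\mapsto(z,\rho z+\xi)$. Both marginals of $\Pi$ are $\mu$, and $\Pi\ge\Pi_0-N$. The first marginal of $N$ is at most $r\mu$, and the second is

$$\mu_0*\gamma^\rho*|\beta-\iota|\le2r\mu_0\le4r\mu.$$

From $p_0(x-\rho z)\ge e^{-|z|}p_0(x)$ and $\mu_0\ge\frac12\mu$ we obtain

$$\Pi_0\ge\omega\otimes\mu,\qquad\omega(\mathrm dz)=\tfrac12(1-\rho^2)e^{-|z|}\mu(\mathrm dz).$$

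Since $1-\rho^2\ge s$ and $\int e^{-|z|}\mu(\mathrm dz)\ge\frac14$, the mass of $\omega$ is at least $s/8$, which exceeds $10r$.

Put $\Pi'=\Pi-\omega\otimes\mu$. Then $\Pi'\ge-N$, so $|\Pi'|\le\Pi'+2N$. The first marginal of $|\Pi'|$ is thus at most $(1+2r)\mu$, and the second at most $(1-2r)\mu$.

If $u$ has mean zero and $w$ is bounded, then

$$\int w\,P_\rho u\,\mathrm d\mu=\iint w(z)u(x)\,\Pi'(\mathrm dz,\mathrm dx).$$

Taking $|w|\le1$ for the first bound below, and using the Cauchy–Schwarz inequality for the second, gives

$$\|P_\rho u\|_{L^1(\mu)}\le\|u\|_{L^1(\mu)},\qquad\|P_\rho u\|_{L^2(\mu)}\le\|u\|_{L^2(\mu)}\qquad\text{whenever }\textstyle\int u\,\mathrm d\mu=0.\tag{A.7}$$

Any $\rho\in(0,1)$ is a power $\rho_1^n$ with $\rho_1\ge e^{-1/2}$. Define $P_\rho=P_{\rho_1}^n$, which again satisfies (A.7). It has the same integral form, with a signed measure $\nu$ such that $\mu=\mu^\rho*\nu$ and $\mu^\rho*|\nu|$ is at most a constant multiple of $\mu$.

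*The rankings.* Equal weights give equal indices, so it suffices to treat $a_1=1$ and $a_2=\rho<1$. Let $G(Z_1+\rho Z_2)$ be integrable, with conditional means $u_1$ and $u_2$ as in Proposition 2. The identity $\mu=\mu^\rho*\nu$ and Fubini's theorem give $u_2=P_\rho u_1$.

Let $L'=\sum_{j\ge3}a_jZ_j$. For each value $x'$ of $L'$, apply the second bound in (A.7) to the centred conditional mean of $G=g(\cdot+x')$. This gives $\mathbb Eu_2^2\le\mathbb Eu_1^2$. Averaging over $L'$ yields $V_{-1}(g)\le V_{-2}(g)$, that is, $T_1\ge T_2$.

Apply the first bound in the same way to $G(x)=\Pr[g(x+L')\in A]$, for a Borel set $A$:

$$\mathbb E\big|\Pr[Y\in A\mid Z_2]-\Pr[Y\in A]\big|\le\mathbb E\big|\Pr[Y\in A\mid Z_1]-\Pr[Y\in A]\big|.$$

Sum over a finite partition of the output space and take the supremum over partitions. The two sides become $2\delta_2$ and $2\delta_1$. Both indices are thus non-decreasing in the weight, and they agree. ∎

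### A.6. Proof of Proposition 3

Sections A.3 and A.4 provide $\rho\in(0,1)$ and a centred $H$ satisfying (A.5) or (A.6), respectively. In the first case $H$ is a trigonometric polynomial. In the second we may take it to be one, since trigonometric polynomials are dense in $L^1$ of any probability measure on $\mathbb R$.

Write $H(x)=\sum_\omega b_\omega e^{\mathrm i\omega x}$. Delete the terms with $\varphi(\omega)=\varphi(\rho\omega)=0$, which affect neither $v_1$ nor $v_2$. Let $\Omega>0$ be the largest remaining frequency. One of $\varphi(\Omega)$ and $\varphi(\rho\Omega)$ is non-zero, so $\varphi(s)\ne0$ for some $s>\rho\Omega$. By (A.3) there is $t>\Omega$ with

$$d=|\varphi(\rho t)|^2-|\varphi(t)|^2>0.$$

Choose $a>0$ so that $at$ is the first positive point at which $|\varphi|=\frac12$. Then $r=\min_{|\omega|\le\Omega}|\varphi(a\omega)|>\frac12$. Fix $B\in(1/r,2)$.

Add $n$ inputs of weight $a$ to the model. By (A.2), one of $\cos(tx)$ and $\sin(tx)$, call it $K_n$, has $V_{-2}(K_n)-V_{-1}(K_n)\ge d/2$. Put

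$$H_n(x)=\sum_\omega b_\omega\,\varphi(a\omega)^{-n}e^{\mathrm i\omega x}+B^nK_n(x).$$

The sum is uniformly $O(r^{-n})=o(B^n)$, so $V_{-1}(H_n)<V_{-2}(H_n)$ for large $n$. On the other hand,

$$\mathbb E[H_n(L)\mid Z_1,Z_2]=H(Z_1+\rho Z_2)+O\big((B/2)^n\big)$$

uniformly. For large $n$, the centred $H_n$ therefore still satisfies (A.5) or (A.6).

Centre and rescale $H_n$, and choose $q$ as in §A.3 or §A.4, so that $J_1^h<J_2^h$. The success probability $G_0=q(1+H_n)$ has $V_{-1}(G_0)<V_{-2}(G_0)$. On each cell $Q$ of a fine grid, let the link be the indicator of a subinterval of length $\int_QG_0$. The argument of Step 4 in §A.1 gives convergence in total variation to the randomised binary output, and Step 1 transfers both strict inequalities. ∎

### A.7. Proof of Theorem 3

For $r,x\ge0$ we have $rx\le x^\alpha+r^{\alpha/(\alpha-1)}$. Hence $M$ is an entire function of finite order. If it had no zeros, Hadamard's factorisation theorem would make it the exponential of a polynomial. Marcinkiewicz's theorem states that a characteristic function of this form has a polynomial of degree at most two (Lukacs, 1970), so $\mu$ would be normal. By this classical argument, $M(\zeta)=0$ for some complex $\zeta\neq0$.

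The zeros of $M$ are countable. For almost every choice of weights, therefore, $M(\zeta a_i/a_j)\ne0$ whenever $i\ne j$. Define

$$w_j(x)=\mathrm{Re}\,\frac{e^{\zeta x/a_j}}{\prod_{i\ne j}M(\zeta a_i/a_j)}.$$

Averaging over $Z_j$ produces the factor $M(\zeta)=0$, so

$$\mathbb E[w_j(L)\mid Z_i]=0\quad(i\ne j),\qquad\mathbb E[w_j(L)\mid Z_j]=\mathrm{Re}\,e^{\zeta Z_j}.$$

The last variable is non-zero almost surely, because $\mu$ has a density.

Choose $b_{\sigma(1)}>\dots>b_{\sigma(k)}>0$ and put $H=\sum_jb_jw_j$. Then $\mathbb EH(L)=0$ and $v_i=b_i\,\mathrm{Re}\,e^{\zeta Z_i}$. Both $\mathbb E|v_i|$ and $\mathbb Ev_i^2$ are strictly ordered according to $\sigma$. Since $H(L)$ is square integrable, this remains true after truncating $H$ at a high level and recentring.

Use $\varepsilon H$ and $q=\frac12$ in (1). For $\delta$ the value is $\frac\varepsilon2\mathbb E|v_i|$. For the other two integrands,

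$$J_i^h=h(1)+\tfrac12h''(1)\,\varepsilon^2\,\mathbb Ev_i^2+o(\varepsilon^2).$$

It remains to check that $h''(1)>0$, which is clear for $e^{-t}$. With $x=e^{-\lambda t}$, expanding the binomial probability gives $h_\lambda(t)=56x^6-140x^7+120x^8-35x^9$, so

$$h_\lambda''(t)=\lambda^2x^6\big(2016-6860x+7680x^2-2835x^3\big).\tag{A.8}$$

At $x=e^{-1}$ the bracket exceeds $390$. For small $\varepsilon$, all three indices are therefore ordered according to $\sigma$, and Proposition 1 supplies the link. ∎

### A.8. Proof of Theorem 4

At $x=4/5$ the bracket in (A.8) equals $-8.32$. Hence $h=h_\lambda$ has $h''(t_0)<0$ at $t_0=\ln(5/4)/\lambda$, which lies in $(0,1)$. We move the copula density into this concave region by sending the remaining mass into the tail. For $0<\varepsilon<t_0$, define $H$ by

$$1+H=t_0+\varepsilon(\mathcal E_1-1)+(1-t_0)\,\mathcal E_\theta.$$

Then $H>-1$ and $\mathbb EH(L)=0$. By (A.1) and bounded convergence,

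$$\lim_{\theta\to\infty}\mathbb E\,h(1+v_i)=\mathbb E\,h\big(t_0+\varepsilon(e_{a_i}(Z)-1)\big).$$

Since $h''$ is continuous and bounded on $[0,\infty)$, the right-hand side equals

$$h(t_0)+\tfrac12h''(t_0)\,\varepsilon^2\big(R(a_i)-1\big)+o(\varepsilon^2)\qquad(\varepsilon\to0).$$

Now $R(a_1)>\dots>R(a_k)$ and $h''(t_0)<0$. Fixing first a small $\varepsilon$ and then a large $\theta$ gives

$$\mathbb E\,h(1+v_1)<\dots<\mathbb E\,h(1+v_k).$$

Truncate $1+H$ at a high level and divide by its mean. This makes $H$ bounded, and the inequalities persist because $h$ is Lipschitz.

Finally, since $\mathbb Ev_i=0$, equation (1) gives

$$J_i^h(q,H)=(1-q)h(1)+q\,\mathbb E\,h(1+v_i)+O(q^2)\qquad(q\to0).$$

For small $q$ we obtain $J_1^h<\dots<J_k^h$, and Proposition 1 supplies the link. ∎
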